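# On the Minimax Hindsight Regret of Every Decision Set in the Bandit Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit version of an online linear decision problem the algorithm learns only the cost of its own decision. Its regret is measured against the decision that turns out to be best in hindsight. When the adversary is adaptive, that decision is random and correlated with the estimation errors of the algorithm.

Kujala and Elomaa [1] bounded the regret against an oblivious adversary. They asked what happens against an adaptive one, and which regrets are achievable at all. The worst case over decision sets is now well understood, but the regret that a given set permits is known only in special cases.

In this paper we determine the minimax regret against an adaptive adversary for every finite decision set, up to a universal constant factor. The costs are affine, and the number of rounds $T$ is at least a fixed polynomial in the dimension $n$. The answer is a Gaussian correlation quantity that involves no cost sequence and no feedback. On every decision set, demanding high confidence $1-\delta$ adds a term of order $\sqrt{nT\ln(1/\delta)}$. As consequences, independent experts form an easiest decision set of each dimension, and the regret obeys explicit laws when networks are joined in series or in parallel.

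## 1 Introduction

Kalai and Vempala [2] showed that following the perturbed leader solves online linear decision problems when the cost vectors are revealed. Kujala and Elomaa [1] replaced each cost vector $c_t$ by an unbiased estimate $\hat c_t$ made from bandit feedback. Their analysis leaves two correlations with the error $\hat c_t-c_t$. One involves the perturbed leader, and they call it the *estimation regret*. The other involves the best decision in hindsight $M(c_{1:T})$, and it vanishes because their adversary is oblivious. We show that against an adaptive adversary, correlations of this kind determine the minimax regret. An algorithm need not pay for anything else, and the adversary can make every algorithm pay for them, whether or not it uses estimates.

Let us fix the model. The decision set $S_D\subset\mathbb R^n$ has $m$ elements, and its convex hull $K$ has dimension $n\ge1$. At time $t$ the adversary picks a cost function
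$$f_t(x)=b_t+c_t\cdot x,\qquad |f_t|\le 1\text{ on }S_D,$$
using private randomness and the earlier decisions $x_1,\dots,x_{t-1}$. The algorithm picks $x_t\in S_D$ and observes $f_t(x_t)$. This is the linear model of [1], with all costs of magnitude at most one allowed, whenever some cost vector charges every decision the same nonzero amount. That is the case for experts, routes, spanning trees and perfect matchings. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T f_t(x_t)-\min_{x\in S_D}\sum_{t=1}^T f_t(x).$$
Let $\mathcal R_T$ be the minimax value of $\mathbb E(\mathrm{Reg})$. Let $\mathcal R_T(\delta)$ be the infimum of the numbers $r$ for which some algorithm guarantees $\mathbb P(\mathrm{Reg}>r)\le\delta$ against every adversary.

Against a comparator fixed in advance, the worst case over decision sets is $n\sqrt T$ up to logarithms [3, 4]. Wei [5] recently reached this rate with a perturbed leader. For the regret above, Zimmert and Lattimore [6] proved $\mathcal R_T(\delta)=O(\sqrt{nT\ln(m/\delta)})$. Maiti et al. [7] nearly attain this bound efficiently for routing. Bacchiocchi et al. [8] showed that it is tight, for small $\delta$, when the decisions are all subsets of a given size.

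How the regret depends on the geometry of a general set is a long-standing question; see [9, Section 5.5] and [10]. With full information it is answered by sequential complexities [11]. With bandit feedback there are general upper bounds through the information ratio [12], and the decision-estimation coefficient gives upper and lower bounds whose gap grows with $\ln m$ [13]. Table 1 places our result among the explicit bounds.

**Table 1.** Earlier bounds and our result.

| Paper | Guarantee | Decision Set | Regret |
|---|---|---|---|
| Kujala and Elomaa [1] | Oblivious | Finite | $O(T^{2/3})$, other parameters omitted |
| Wei [5] | Fixed comparator | Any | $\tilde O(n\sqrt T)$ |
| Zimmert and Lattimore [6] | Adaptive, $1-\delta$ | Finite | $O(\sqrt{nT\ln(m/\delta)})$ |
| Bacchiocchi et al. [8] | Adaptive, $1-\delta$ | Subsets of a given size | $\Theta(\sqrt{nT\ln(m/\delta)})$ |
| This paper | Adaptive, expected | Each finite set | $\Theta(\mathcal E_T)$ |
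| This paper | Adaptive, $1-\delta$ | Each finite set | $\Theta(\mathcal E_T+\sqrt{nT\ln(1/\delta)})$ |

Several ingredients of the proofs are borrowed. Tracking the posterior of the best decision and then applying the minimax theorem follows [14, 15]. Self-concordant barriers were brought to bandits in [16]. Noise common to all decisions is used for lower bounds in [10, 17]. Our adversary removes all information about its hidden variables from the observations, in a way related to posterior matching [18] and to Marton's coupling [19].

Section 2 defines $\mathcal E_T$ and states the main theorem. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 evaluates the formula for experts and for composed networks. Throughout, $C$ and $c$ are positive universal constants that may change from line to line.

## 2 The Estimation Regret of a Decision Set

We write $|v|$ for the Euclidean norm, $|v|_A^2=v^\top Av$, and $\|B\|_*$ for the sum of the singular values of a matrix $B$. Let $S_C$ be the set of slopes of admissible cost functions, and put $\|v\|=\max_{\theta\in S_C}\theta\cdot v$. The diameter of $K$ in this norm is at most 2.

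A *design* is a probability distribution $p$ on $S_D$. It has a mean $\bar p$ and a covariance matrix $Q_p$. The covariance of a mixture of designs dominates the same mixture of their covariances. By the Kiefer–Wolfowitz theorem [20] there is a design $p_0$, with covariance $Q_0$, such that $|x-\bar p_0|^2_{Q_0^{-1}}\le n$ on $S_D$. Hence
$$|x-x'|_{Q_0^{-1}}^2\le 4n\qquad\text{for all }x,x'\in K.\tag{1}$$

If $x$ is drawn from $p$, then $f(x)Q_p^{-1}(x-\bar p)$ is an unbiased estimate of the slope of $f$. It has the form studied in [1], with directions $v_x=p(x)Q_p^{-1}(x-\bar p)$. Over $\tau$ rounds its accumulated error resembles $\sqrt\tau\,Q_p^{-1/2}g$ for a standard normal vector $g$. Suppose that the best decision $u$ has mean $\mu$ and that $\mathbb E(ug^\top)=B$. This suggests charging the design
$$F_\tau(p;\mu,B)=\tau\|\bar p-\mu\|+\sqrt\tau\,\|Q_p^{-1/2}B\|_*,$$
and we let
$$\phi_\tau(\mu,B)=\inf_pF_\tau(p;\mu,B),$$
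where $p$ ranges over the designs with invertible covariance.

**Definition 1.** A *scenario* of length $N$ is a sequence of random variables $s_1,g_1,\dots,s_N,g_N,u$. The *signals* $s_k$ take finitely many values, and $u\in S_D$. Each $g_k$ is standard normal in a common finite dimension of at least $n$, and is independent of everything that precedes it in the sequence. Put
$$\mu_k=\mathbb E(u\mid s_{\le k}),\qquad B_k=\mathbb E(ug_k^\top\mid s_{\le k}),\qquad \mathcal E(N,\tau)=\sup\ \mathbb E\sum_{k=1}^N\phi_\tau(\mu_k,B_k),$$
where the supremum is over scenarios. The *estimation regret* of $S_D$ is $\mathcal E_T=\mathcal E(N,\tau)$ with $N=\lceil n\ln T\rceil$ and $\tau=\lfloor T/N\rfloor$.

The signals and $u$ may depend on the earlier Gaussian vectors, whereas the designs depend on the signals only. This reflects the fact that an adaptive adversary knows the true past costs and the algorithm does not.

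**Theorem 1.** *There is a universal constant $C_0$ such that, for every finite decision set and every $T\ge C_0n^{24}$,*
$$c\,\mathcal E_T\le\mathcal R_T\le C\,\mathcal E_T .$$
*Moreover, for $\exp(-T^{1/4})\le\delta\le1/T$,*
$$c\Big(\mathcal E_T+\sqrt{nT\ln(1/\delta)}\Big)\le\mathcal R_T(\delta)\le C\Big(\mathcal E_T+\sqrt{nT\ln(1/\delta)}\Big).$$
*The last inequality holds for all $\delta\le1/e$.*

Neither the constants nor the threshold on $T$ depend on $m$. We first record some properties of the definition.

**Lemma 1.**

1. *The function $Q\mapsto\|Q^{-1/2}B\|_*$ is convex and nonincreasing on positive definite matrices, and $F_\tau$ is convex in $p$.*
2. *$\phi_\tau(\mu,B_1+B_2+B_3)\le\sqrt3\sum_i\phi_\tau(\mu,B_i)$, and $\phi_\tau(\mu,aB)\le|a|\phi_\tau(\mu,B)$ for $|a|\ge1$.*
3. *If $u\in S_D$ has mean $\mu$ and $Z$ is a random vector, then $\phi_\tau\big(\mu,\mathbb E((u-\mu)Z^\top)\big)\le\sqrt{\tau n\,\mathbb E|Z|^2}$.*

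*Proof.* The function equals $\operatorname{tr}(B^\top Q^{-1}B)^{1/2}$, so it is nonincreasing. It is unchanged when $B$ is replaced by $(BB^\top)^{1/2}$, which by continuity we may assume to be invertible. It then equals $\operatorname{tr}(B^{-1}QB^{-1})^{-1/2}$, which is convex in $Q$. Since $Q_p$ is concave in $p$, part 1 follows.

For the first claim of part 2, average three designs. The second claim is immediate.

For part 3, let $p$ be the law of $u$ mixed with weight $\epsilon$ of $p_0$. Then $\mathbb E|u-\mu|^2_{Q_p^{-1}}\le n/(1-\epsilon)$. Apply the triangle and Cauchy–Schwarz inequalities, and let $\epsilon\to0$. ∎

Let $W=\inf_p\mathbb E\max_{x\in S_D}x\cdot Q_p^{-1/2}g$, with $g$ standard normal. Gaussian widths of this kind are known from pure exploration in stochastic bandits [21].

**Lemma 2.** *For all $N$ and $\tau$,*
$$c\sqrt{n\ln(n+1)}\le\frac W{\sqrt2}\le\frac{\mathcal E(N,\tau)}{\sqrt{N\tau}}\le\sqrt{2n\ln m}.$$

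*Proof.* Under $p$, the points $Q_p^{-1/2}(x-\bar p)$ have mean squared distance at least $n/2$ from any subspace of dimension at most $n/2$. Choosing points greedily and adding the origin, we find $\lfloor n/2\rfloor+2$ points in their convex hull at mutual distances at least $\sqrt{n/2}$. By Sudakov's inequality, $j$ points at mutual distances at least $a$ have Gaussian width at least $ca\sqrt{\ln j}$. This gives the first inequality.

For $p\ge p_0/2$, let $u_p$ maximize $x\cdot Q_p^{-1/2}g$, and put $B(p)=\mathbb E(u_pg^\top)$. This matrix is continuous in $p$. By Lemma 1 and Kakutani's fixed point theorem, some $p$ minimizes $q\mapsto\|Q_q^{-1/2}B(p)\|_*$ over $q\ge p_0/2$. The minimum is at least $\operatorname{tr}(Q_p^{-1/2}B(p))\ge W$. Averaging an arbitrary design with $p_0$ shows that the infimum over all designs is at least $W/\sqrt2$. Now take constant signals, $g=N^{-1/2}\sum_kg_k$ and $u=u_p$. Then $B_k=B(p)/\sqrt N$, and the second inequality follows.

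In any scenario put $Z_k=\mathbb E(g_k\mid u,s_{\le k})$. A distribution with mean $z$ has relative entropy at least $|z|^2/2$ from the standard normal. In terms of mutual information this gives
$$\mathbb E|Z_k|^2\le 2I(g_k;u,s_{\le k})\le2I(g_k;u\mid s_{\le k},g_{<k}).$$
By the chain rule these terms sum to at most $2\ln m$. Part 3 of Lemma 1 and the Cauchy–Schwarz inequality give the third inequality. ∎

## 3 An Upper Bound Against an Adaptive Adversary

We bound an exponential moment of the regret, which covers expectation and high probability at once.

**Theorem 2.** *For $T\ge C_0n^{24}$ and $\eta\ge1/\sqrt{nT}$ there is an algorithm such that, against every adaptive adversary,*
$$\frac1\eta\ln\mathbb E\,e^{\eta\,\mathrm{Reg}}\le C(\mathcal E_T+\eta nT).$$

Take $N$ and $\tau$ as in Definition 1, and put $\gamma=66\eta n$. We may assume $\gamma\le1/2$, since otherwise the bound $\mathrm{Reg}\le2T$ suffices.

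Our algorithms keep from each observation only a random sign $y_t$ with mean $f_t(x_t)/2$. They are mixtures of finitely many deterministic rules that map signs to decisions. The adversaries are also closed under mixing. By the minimax theorem, applied to the payoff $\mathbb E\,e^{\eta\,\mathrm{Reg}}$, it suffices to find such an algorithm against one fixed randomized adversary. Let $\omega$ be the random seed of that adversary.

We use an $n$-self-concordant barrier $\Psi$ for $K$ [22, 23]. It is a smooth convex function on the interior of $K$, with a minimizer $x_0$. Writing $d=|y-x|_{\nabla^2\Psi(x)}$, we have $y\in K$ whenever $d<1$. Moreover, for interior points $x,y$ and all $z\in K$,
$$\begin{aligned}
\Psi(y)&\ge\Psi(x)+\nabla\Psi(x)\cdot(y-x)+d-\ln(1+d),\\
\Psi\big((1-1/T)z+x_0/T\big)&\le\Psi(x_0)+n\ln T.
\end{aligned}\tag{2}$$
After the game, let $u$ be the best decision in hindsight with probability $1-1/T$. Otherwise draw $u$ from a fixed design with mean $x_0$.

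The algorithm is given in Table 2. Let $\mathcal F_t$ be the information in the records $(I_s,x_s,y_s,J_s)$ for $s<t$, and let $\mathcal G_t$ contain $\omega$ in addition. Let $\tilde{\mathbb P}$ be the probability measure whose density with respect to $\mathbb P$ is proportional to $e^{\eta\,\mathrm{Reg}}$. Put
$$\ell_t=\tilde{\mathbb E}(u\mid\mathcal F_t),\qquad e_t=\hat c_t-\tilde{\mathbb E}(\hat c_t\mid\mathcal G_t),\qquad e'_t=\hat c_t-\tilde{\mathbb E}(\hat c_t\mid\mathcal F_t).$$
Time is divided into blocks. Let $s_k$ be the sequence of records before block $k$, let $p_k$ be the design of that block, and write $Q_k=Q_{p_k}$. With sums taken over the block, define
$$S_k=\frac{Q_k^{1/2}}{4\sqrt\tau}\sum_te_t,\qquad S'_k=\frac{Q_k^{1/2}}{4\sqrt\tau}\sum_te'_t,\qquad B_k=\tilde{\mathbb E}\big(u(S_k-S'_k)^\top\mid s_k\big).\tag{3}$$

**Table 2.** The algorithm against a known adversary.

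> On time step $t$:
>
> 1. If block $k$ begins, let $\nu_k$ be the law of $u$ given $s_k$ under $\tilde{\mathbb P}$, and let $\mu_k$ be its mean. Let $p'_k$ minimize $F_\tau(p;\mu_k,B_k)$ over $p\ge\gamma p_0$, and set $p_k=(p'_k+\nu_k)/2$.
> 2. **Sampling step** ($I_t=1$): With probability $1/2$ draw $x_t$ from $p_k$.
>
>    **Exploitation step** ($I_t=0$): Otherwise draw $x_t$ from a design $q_t$ whose mean is the Euclidean projection of $2\ell_t-\mu_k$ onto $K$.
> 3. Draw the sign $y_t$ and set $\hat c_t=4I_ty_tQ_k^{-1}(x_t-\bar p_k)$.
> 4. End the block ($J_t=1$) with probability $\chi_t$. If the block has lasted at least $\tau$ steps, then $\chi_t=1$. Otherwise $\chi_t$ is $4d_t-1$ clipped to $[0,1]$, where $d_t=|\ell_t-\mu_k|_{\nabla^2\Psi(\mu_k)}$.

The description is circular, because the law of $u$ depends on how the algorithm plays. The next lemma resolves this.

**Lemma 3.** *Some algorithm satisfies Table 2.*

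*Proof.* A *plan* assigns to every sequence of records a design $q_t$ and a number $\chi_t\in[0,1]$. If a block begins there, it also assigns a design $p_k\ge\gamma p_0/2$. The plans form a compact convex set of finite dimension.

Given the records before time $t$, the law of $\omega$ and of the future under $\tilde{\mathbb P}$ is proportional to
$$\mathbb P(d\omega)\prod_{s<t}\big(1+y_sf_s(x_s)/2\big)\ \mathbb P(\text{future}\mid\omega,\text{records})\ e^{\eta\,\mathrm{Reg}},$$
because the algorithm's own past probabilities cancel. We use this formula also for records of probability zero, and its analogue when $\omega$ is given. The normalizing constants are bounded away from zero. Hence $\ell_t$, $\nu_k$ and $B_k$ are continuous functions of the plan.

Map each plan to the set of plans that obey steps 1, 2 and 4 for these values. The map has a closed graph and nonempty values, and the values are convex by Lemma 1. Kakutani's theorem gives a fixed point. ∎

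We also need a central limit theorem, which is proved in Appendix A.

**Lemma 4.** *Let $\xi_1,\dots,\xi_\tau$ be martingale differences in $\mathbb R^n$ with conditional covariances at most $I/\tau$ and with $|\xi_t|\le2\rho$, where $\rho\ge\sqrt{n/\tau}$. Using additional independent randomness one can write*
$$\sum_t\xi_t=\sqrt2\,g-\psi+\Delta,$$
*where $g$ is standard normal, $\psi$ has mean zero given all the original variables, and $\mathbb E|\Delta|^2\le Cn\sqrt{\rho n}$.*

*Proof of Theorem 2.* Let $\Lambda$ be the relative entropy of $\tilde{\mathbb P}$ from $\mathbb P$. Then
$$\frac1\eta\ln\mathbb E\,e^{\eta\,\mathrm{Reg}}=\tilde{\mathbb E}(\mathrm{Reg})-\frac\Lambda\eta\le2+\sum_t\tilde{\mathbb E}\big(c_t\cdot(x_t-u)\big)-\frac\Lambda\eta.\tag{4}$$

*The number of blocks.* Under $\tilde{\mathbb P}$ the sequence $\ell_t$ is a martingale. By (2), $\Psi(\ell_t)$ is a submartingale with values in an interval of length $n\ln T$. In each block, stop at the first step with $d_t>1/4$, if there is one. By (2) and optional stopping, the expected increase of $\Psi(\ell_t)$ over the block is at least $1/4-\ln(5/4)>1/40$ times the probability of such a step. A block without such a step has length $\tau$, unless it is the last one. The number $N^*$ of blocks therefore satisfies
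$$\tilde{\mathbb E}N^*\le T/\tau+1+40n\ln T\le43N.\tag{5}$$

*Splitting the regret.* Put $u_t=\tilde{\mathbb E}(u\mid\mathcal G_t)$ and
$$h_t=c_t\cdot(x_t-\ell_t)+\hat c_t\cdot(u_t-\ell_t),$$
$$\alpha_t=\mathbb E\big(c_t\cdot(x_t-\ell_t)\mid\mathcal G_t\big),\qquad\beta_t=\tilde{\mathbb E}(h_t\mid\mathcal G_t)-\mathbb E(h_t\mid\mathcal G_t).$$
Since $\mathbb E(\hat c_t\mid\mathcal G_t)=c_t$, we have
$$\tilde{\mathbb E}(\alpha_t+\beta_t)=\tilde{\mathbb E}\big(c_t\cdot(x_t-u)\big)+\tilde{\mathbb E}\big(\tilde{\mathbb E}(\hat c_t\mid\mathcal G_t)\cdot(u-\ell_t)\big).$$
Substitute $\tilde{\mathbb E}(\hat c_t\mid\mathcal G_t)=\tilde{\mathbb E}(\hat c_t\mid\mathcal F_t)+e'_t-e_t$. The first summand is uncorrelated with $u-\ell_t$, and $e_t$ and $e'_t$ are uncorrelated with $\ell_t$. Thus
$$\tilde{\mathbb E}\big(c_t\cdot(x_t-u)\big)=\tilde{\mathbb E}\alpha_t+\tilde{\mathbb E}\beta_t+\tilde{\mathbb E}\big(u\cdot(e_t-e'_t)\big).\tag{6}$$

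*The change of measure.* Let $P$ and $\tilde P$ be the two laws of the $t$th record given $\mathcal G_t$, and put $H_t^2=\sum(\sqrt{\tilde P}-\sqrt P)^2$. This is at most the relative entropy of $\tilde P$ from $P$, so the chain rule gives $\sum_t\tilde{\mathbb E}H_t^2\le\Lambda$. From
$$\tilde P-P=2\sqrt P\,(\sqrt{\tilde P}-\sqrt P)+(\sqrt{\tilde P}-\sqrt P)^2$$
we get
$$\beta_t\le2H_t\,\mathbb E(h_t^2\mid\mathcal G_t)^{1/2}+H_t^2\max|h_t|.$$
We have $Q_k\succeq\gamma Q_0/2$, so (1) gives $|h_t|\le2+32n/\gamma\le1/(2\eta)$. Also
$$\mathbb E(h_t^2\mid\mathcal G_t)\le8+16|u_t-\ell_t|^2_{Q_k^{-1}}.$$
Given $\mathcal F_t$, the $\tilde{\mathbb P}$-mean of the last squared norm is at most that of $|u-\mu_k|^2_{Q_k^{-1}}$. Given $s_k$, the mean of the latter is at most $2n$, because $p_k\ge\nu_k/2$. A block has at most $\tau$ steps, so (5) and the Cauchy–Schwarz inequality yield
$$\sum_t\tilde{\mathbb E}\beta_t\le C\sqrt{nT\Lambda}+\frac\Lambda{2\eta}.\tag{7}$$

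*The cost of the designs.* If $d_t<1/2$, then $2\ell_t-\mu_k\in K$. In that case $x_t$ has conditional mean $\ell_t+(\bar p'_k-\mu_k)/4$ under $\mathbb P$, so $\alpha_t\le\|\bar p'_k-\mu_k\|/4$. Otherwise $\alpha_t\le2$ and the block ends.

By (3), the last terms of (6), summed over block $k$ and conditioned on $s_k$, equal
$$4\sqrt\tau\operatorname{tr}(Q_k^{-1/2}B_k)\le4\sqrt{2\tau}\,\|Q_{p'_k}^{-1/2}B_k\|_*.$$
Mixing an arbitrary design with weight $\gamma$ of $p_0$ shows that $F_\tau(p'_k;\mu_k,B_k)\le\sqrt2\,\phi_\tau(\mu_k,B_k)+2\gamma\tau$. Therefore
$$\sum_t\tilde{\mathbb E}\big(\alpha_t+u\cdot(e_t-e'_t)\big)\le C\,\tilde{\mathbb E}\sum_{k\le N^*}\phi_\tau(\mu_k,B_k)+C\gamma T+CN.\tag{8}$$

*Two scenarios.* The vector $Z_t=Q_k^{1/2}\hat c_t/(4\sqrt\tau)$ has second moment $I/(2\tau)$ under $P$. By (1), $|Z_t|^2\le\rho^2$, where $\rho^2=8n/(\gamma\tau)$. Split $Z_t$ into two parts according to whether the record satisfies $\tilde P\le2P$, and center both parts under $\tilde P$.

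The first parts within a block, padded with zeros, satisfy the assumptions of Lemma 4. The records with $\tilde P>2P$ have $\tilde P$-probability at most $(1-2^{-1/2})^{-2}H_t^2\le12H_t^2$. So the second parts are martingale differences whose total second moment is at most $12\rho^2\Lambda$.

Apply Lemma 4 conditionally on $\mathcal G_t$ at the start of each block, and absorb the second parts in the error. We obtain $S_k=\sqrt2g_k-\psi_k+\Delta_k$ with
$$\tilde{\mathbb E}\sum_{k\le N^*}|\Delta_k|^2\le C\big(Nn\sqrt{\rho n}+\rho^2\Lambda\big)\le C(1+\Lambda).\tag{9}$$
The last step uses $\rho^2\le N\sqrt{n/T}$ and $T\ge N^{10}n^{13}$, which holds when $T\ge C_0n^{24}$. The same argument with $\mathcal F_t$ in place of $\mathcal G_t$ gives $S'_k=\sqrt2g'_k-\psi'_k+\Delta'_k$, again with (9).

For $k>N^*$, let $s_k$ be the complete sequence of records and let $g_k,g'_k$ be fresh normal vectors. Each $g_k$ is standard normal given the information at the start of its block and the earlier auxiliary randomness. Hence it is independent of $(s_{\le k},g_{<k})$. So $(s_k,g_k)_k$ together with $u$ is a scenario under $\tilde{\mathbb P}$, and the same holds for $(s_k,g'_k)_k$.

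Cut either scenario into pieces of $N$ blocks. Conditioned on $N^*>jN$, the piece that starts at block $jN+1$ is a scenario of length $N$. By (5),
$$\tilde{\mathbb E}\sum_{k\le N^*}\phi_\tau\big(\mu_k,\tilde{\mathbb E}(ug_k^\top\mid s_k)\big)\le\mathcal E_T\sum_{j\ge0}\tilde{\mathbb P}(N^*>jN)\le44\,\mathcal E_T,$$
and likewise for $g'_k$. Finally,
$$B_k=\sqrt2\,\tilde{\mathbb E}(ug_k^\top\mid s_k)-\sqrt2\,\tilde{\mathbb E}(ug_k'^\top\mid s_k)+\tilde{\mathbb E}\big((u-\mu_k)(\Delta_k-\Delta'_k)^\top\mid s_k\big).$$
Parts 2 and 3 of Lemma 1, together with (5) and (9), give
$$\tilde{\mathbb E}\sum_{k\le N^*}\phi_\tau(\mu_k,B_k)\le C\mathcal E_T+C\sqrt{nT(1+\Lambda)}.\tag{10}$$

By (6), (7), (8) and (10), the right-hand side of (4) is at most
$$C\big(\mathcal E_T+\eta nT+N+\sqrt{nT}\big)+C\sqrt{nT\Lambda}-\frac\Lambda{2\eta}.$$
The last two terms sum to at most $C\eta nT$, and $N\le\sqrt{nT}\le\eta nT$. ∎

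## 4 A Matching Lower Bound

We now turn a scenario into an adversary. The costs must correlate with the Gaussian vectors of the scenario. Yet the algorithm must learn nothing about these vectors beyond the signals, since otherwise it could adapt its later designs to them. The adversary achieves both by choosing the Gaussian vectors only after it has seen what the algorithm observed.

**Theorem 3.** *Let $L=\lceil2n^3T^{2/3}\rceil$. For all integers $N\ge1$ and $\tau\ge L$ with $N\tau\le T$,*
$$\mathcal R_T\ge\frac{\mathcal E(N,\tau)}{80}-Nn^{5/2}T^{1/3}.$$

The noise in the construction has density $\varphi(b)=2\cos^2(\pi b)$ on $[-1/2,1/2]$. The derivative of $\sqrt\varphi$ has squared $L^2$ norm $\pi^2$, so
$$\int\big(\sqrt{\varphi(b+a)}-\sqrt{\varphi(b)}\big)^2db\le\pi^2a^2.\tag{11}$$

*Proof.* Fix a scenario, and put $\gamma=T^{-2/3}$ and $r=\lfloor\tau/L\rfloor$. The adversary plays $N$ blocks, each consisting of $r$ phases of $L$ steps. The remaining steps have zero cost.

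*The parameters of a block.* Given $s_{\le k}$, let $\nu$ be the law of $u$, and write $\mu=\mu_k$ and $B=B_k$. Let the design $p$ attain
$$v=\min_p\Big(\tau\|\bar p-\mu\|+\sqrt\tau\,\|(Q_p+Q_\nu+\gamma Q_0)^{-1/2}B\|_*\Big).$$
The design $(p+\nu+\gamma p_0)/(2+\gamma)$ shows that
$$\phi_\tau(\mu,B)\le\sqrt3\,v+\gamma\tau.\tag{12}$$

Put $z=\bar p$ and $Q=Q_p+Q_\nu+\gamma Q_0$. Take a singular value decomposition $Q^{-1/2}B=\sum_{i=1}^nw_io_ie_i^\top$, and set $a_i=Q^{-1/2}o_i$ and $w=\sum_iw_i$. Then $a_i^\top Qa_i=1$, and with (1) we get
$$B^\top a_i=w_ie_i,\qquad a_i^\top Q_\nu a_i\le1,\qquad|a_i\cdot(x-z)|\le2\sqrt{n/\gamma}\quad(x\in S_D).\tag{13}$$

Differentiating $\operatorname{tr}(B^\top Q^{-1}B)^{1/2}$ on the row space of $B$ shows that its gradient in $Q$ is $-\frac12\sum_iw_ia_ia_i^\top$. Moving $p$ towards the point mass at $x$ changes $Q_p$ at rate $(x-z)(x-z)^\top-Q_p$. The optimality condition for $p$, together with $a_i^\top Q_pa_i\le1$, therefore gives a subgradient $\theta\in S_C$ of $\|\cdot\|$ at $z-\mu$ such that
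$$\sum_iw_i\big(a_i\cdot(x-z)\big)^2\le w+2\sqrt\tau\,\theta\cdot(x-z)\quad(x\in S_D),\tag{14}$$
$$v=\tau\,\theta\cdot(z-\mu)+\sqrt\tau\,w.\tag{15}$$

*The adversary.* Put $\epsilon=1/(4\pi\sqrt L)$ and $\lambda=\epsilon\sqrt{\tau/(2\pi r)}$. At the start of a phase the adversary draws a fresh uniform $\zeta\in\{-1,1\}^n$. During the phase it plays
$$f_t(x)=b_t+\lambda\,\theta\cdot(x-z)-\epsilon\sum_i(\zeta_i-\hat\zeta_{t,i})\,a_i\cdot(x-z).$$
The $b_t$ are independent with density $\varphi$. The vector $\hat\zeta_t$ is the posterior mean of $\zeta$ given the signals and the earlier decisions and observed costs. Bayes' formula for it does not depend on the algorithm. The three terms of $f_t$ are bounded by $1/2$, $1/4$ and $1/4$, by $\lambda\le1/8$, (13) and $L\gamma\ge2n^3$. So $f_t$ is admissible.

After the phase the adversary produces signs $\xi_1,\dots,\xi_n$ in order. Let $m_i$ be the posterior mean of $\zeta_i$ given everything observed so far and $\zeta_1,\dots,\zeta_{i-1}$. If $\zeta_im_i>0$, put $\xi_i=-\zeta_i$ with probability $|m_i|/(1+|m_i|)$. In all other cases put $\xi_i=\zeta_i$. Each $\xi_i$ is then unbiased given the observations, $\zeta_{<i}$ and $\xi_{<i}$. Hence $\xi$ is exactly uniform given the observations, and
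$$\mathbb E(\zeta_i\xi_i)=1-\mathbb E|m_i|\ge\tfrac34-\mathbb Em_i^2.\tag{16}$$

The *piece* $g^{(j)}$ of phase $j$ is a fresh standard normal vector whose coordinates along $e_1,\dots,e_n$ are given the signs $\xi_1,\dots,\xi_n$. After the block the adversary sets $g_k=r^{-1/2}\sum_jg^{(j)}$. It draws each signal, and finally $u$, from its conditional law in the scenario given the preceding signals and vectors $g_k$.

*What remains hidden.* We may fix the random choices of the algorithm and reveal the signals to it. Let $\mathcal H$ be what it has seen before phase $j$ of block $k$.

Everything drawn in a phase depends on the past only through $\mathcal H$. The piece of the phase is standard normal given that past and the observations of the phase. The signals depend only on earlier signals and pieces. By induction, the signals, the vectors $g_k$ and $u$ have the law of the scenario, and the earlier pieces are independent of $\mathcal H$ given $s_{\le k}$. Consequently
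$$\mathbb E(u\mid\mathcal H,\text{ everything drawn in the phase})=\mathbb E(u\mid s_{\le k},g^{(j)}).$$

Expand $\mathbb E(a_i\cdot u\mid s_{\le k},g_k)$ in Hermite polynomials of $g_k$. Conditioning on $g^{(j)}$ turns its component of degree $d$ into $r^{-d/2}$ times the same polynomial of $g^{(j)}$. By (13),
$$a_i\cdot\mathbb E(u\mid s_{\le k},g^{(j)})=a_i\cdot\mu+\frac{w_i}{\sqrt r}\,e_i\cdot g^{(j)}+\Delta_i,\tag{17}$$
where $\Delta_i$ is a centered function of $g^{(j)}$ with $L^2$ norm at most $1/r$.

*What is learned in a phase.* From now on expectations are conditional on $\mathcal H$. Consider the posterior mean of $\zeta_i$ given all other coordinates of $\zeta$ and the observations so far. It is a martingale that starts at zero. Let $q_\pm$ be the current probabilities of $\zeta_i=\pm1$, and let $\varphi_\pm$ be the corresponding densities of the next observation. The next increment has second moment
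$$4q_+^2q_-^2\int\frac{(\varphi_+-\varphi_-)^2}{q_+\varphi_++q_-\varphi_-}\le\int(\sqrt{\varphi_+}-\sqrt{\varphi_-})^2\le4\pi^2\epsilon^2\big(a_i\cdot(x_t-z)\big)^2.$$
Here we used $(\sqrt{\varphi_+}+\sqrt{\varphi_-})^2\le(q_+\varphi_++q_-\varphi_-)/(q_+q_-)$ and (11). By Jensen's inequality,
$$\mathbb Em_i^2\le\frac1{4L}\sum_t\mathbb E\big(a_i\cdot(x_t-z)\big)^2.$$
Let $\bar x$ be the average of $\mathbb Ex_t$ over the phase. Combining the last bound with (14) and (16) gives
$$\sum_iw_i\,\mathbb E(\zeta_i\xi_i)\ge\frac w2-\frac{\sqrt\tau}2\,\theta\cdot(\bar x-z).\tag{18}$$

*The regret.* The vector $\zeta-\hat\zeta_t$ has mean zero given the information that determines $x_t$. Also $\hat\zeta_t$ is independent of $g^{(j)}$, and $\mathbb E(\zeta_i\,e_i\cdot g^{(j)})=\sqrt{2/\pi}\,\mathbb E(\zeta_i\xi_i)$. So (17) yields
$$\mathbb E\big(f_t(x_t)-f_t(u)\big)\ge\lambda\,\theta\cdot(\mathbb Ex_t-\mu)+\frac{2\lambda}{\sqrt\tau}\sum_iw_i\,\mathbb E(\zeta_i\xi_i)-\frac{\epsilon n}r.$$
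Average this over the phase and insert (18). The terms containing $\bar x$ cancel, and by (15) what remains is at least $\lambda v/\tau-\epsilon n/r$ per step.

Since $rL\ge\tau/2$, the block contributes at least $v/45-n\sqrt L/(4\pi)$. The regret is at least the regret against $u$. Summing over the blocks, using (12), and taking the supremum over scenarios completes the proof. ∎

### 4.1 The Price of Confidence

The second term in Theorem 1 comes from a change of measure, like the one used for experts in [17].

**Lemma 5.** *If $T\ge C_0n^{24}$ and $\exp(-T^{1/4})\le\delta\le1/T$, then $\mathcal R_T(\delta)\ge c\sqrt{nT\ln(1/\delta)}$.*

*Proof.* Run the algorithm on the constant functions $f_t\equiv b_t$, and call the resulting law $\mathbb P_0$. Let $p$ be the expected empirical distribution of its decisions. Put $\epsilon=c_1\sqrt{n\ln(1/\delta)/T}$ for a small constant $c_1$.

There is an affine function $h$ with $|h|\le\epsilon$ and $\min h=-\epsilon$ on $S_D$, whose mean under $p$ is zero and whose variance is at most $\epsilon^2/n$. If $Q_p$ is singular, take an $h$ that vanishes on the support of $p$. Otherwise let $x^*$ maximize $|x-\bar p|^2_{Q_p^{-1}}$. This maximum is at least $n$, and we may take
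$$h(x)=-\epsilon\,(x-\bar p)^\top Q_p^{-1}(x^*-\bar p)\big/|x^*-\bar p|^2_{Q_p^{-1}}.$$

Let $\mathbb P_1$ be the law of the observations under the costs $b_t+h$. On the event $A=\{\sum_th(x_t)>-\epsilon T/2\}$ these costs cause regret above $\epsilon T/2$. Markov's inequality, applied to $\epsilon T-\sum_th(x_t)$, gives $\mathbb P_0(A)\ge1/3$.

Under $\mathbb P_0$ the likelihood ratio is $\prod_t(1+Y_t)^2$, where $Y_t=\sqrt{\varphi(b_t-h(x_t))/\varphi(b_t)}-1$. By (11), the conditional second moment of $Y_t$ is at most $\pi^2h(x_t)^2$, and the magnitude of its conditional mean is at most half of this. With $\sigma=\pi^2\epsilon^2T/n$ we get
$$\mathbb E_0\Big|\sum_t(Y_t-Y_t^2)\Big|\le\sqrt\sigma+\tfrac32\sigma\le2\sigma+1.$$
The event $Y_t<-1/2$ requires $\cos(\pi b_t)\le2\pi|h(x_t)|$, which has conditional probability at most $C|h(x_t)|^3$. The probability that it ever occurs is therefore at most $C\epsilon\sigma\le Cc_1^3\le1/12$.

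For $y\ge-1/2$ we have $\ln(1+y)\ge y-y^2$. So with $\mathbb P_0$-probability at least $1/6$, the event $A$ holds and the likelihood ratio is at least $e^{-24(2\sigma+1)}$. Since $\sigma=\pi^2c_1^2\ln(1/\delta)$, we obtain $\mathbb P_1(A)>\delta$ when $c_1$ is small and $C_0$ is large. ∎

*Proof of Theorem 1.* By Lemma 2, $\mathcal E_T\ge c\sqrt{nT}$. Theorem 2 with $\eta=1/\sqrt{nT}$ and Jensen's inequality give the upper bound on $\mathcal R_T$. Theorem 2 with $\eta=\sqrt{\ln(1/\delta)/(nT)}$ and Markov's inequality give the upper bound on $\mathcal R_T(\delta)$.

For large $C_0$, the values of $N$ and $\tau$ in Definition 1 satisfy $\tau\ge L$ and $Nn^{5/2}T^{1/3}\le\mathcal E_T/160$. Theorem 3 then gives $\mathcal R_T\ge\mathcal E_T/160$. Finally, $\mathcal R_T(\delta)\ge\mathcal R_T-2T\delta$, which we combine with Lemma 5. ∎

## 5 Experts and Composed Networks

Theorem 1 and Lemma 2 give
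$$c\sqrt{nT\ln(n+1)}\le\mathcal R_T\le C\sqrt{nT\ln m}$$
for every decision set and every $T\ge C_0n^{24}$. Independent experts have $m=n+1$. Up to a constant they are therefore an easiest decision set of dimension $n$, and every set with polynomially many decisions has regret of the same order.

For larger sets it is convenient to remove the horizon from the formula. Put
$$\kappa(S_D)=\sup_{N,\tau}\frac{\mathcal E(N,\tau)}{\sqrt{N\tau}},$$
computed in the affine hull of $S_D$, with $\kappa=0$ for a single point. The ratio $\phi_\tau/\sqrt\tau$ is nondecreasing in $\tau$. So Theorem 1, and Theorem 3 with $N$ fixed, give
$$\mathcal R_T\le C\kappa\sqrt T\quad(T\ge C_0n^{24}),\qquad\liminf_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\ge\frac\kappa{80}.$$

The *series composition* of decision sets $S_1,\dots,S_J$ is their Cartesian product. Their union is a *parallel composition* if the sets $\{(1,x):x\in S_j\}$ span linearly independent subspaces. For routing these are the usual ways of joining networks. In both cases only the total cost of the decision is observed.

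**Theorem 4.** *Let $\kappa_j=\kappa(S_j)$. A series composition satisfies $\kappa=\sum_j\kappa_j$. A parallel composition of dimension $n$ satisfies*
$$\Big(\sum_j\kappa_j^2\Big)^{1/2}\le\kappa\le3\sqrt2\Big(\sum_j\kappa_j^2\Big)^{1/2}+2\sqrt{(n+1)\ln J},$$
*and hence $\kappa^2=\Theta\big(\sum_j\kappa_j^2+n\ln(n+1)\big)$.*

The proof is in Appendix B. As an example, join $d\ge2$ two-way forks and a bundle of $d^2$ parallel edges in series. The bound of [6] has order $d^{3/2}\sqrt T$ for this network. By Theorem 4 its minimax regret at long horizons has order $d\sqrt{T\ln d}$.

## 6 Conclusions and Discussion

We have determined which regrets are achievable against an adaptive adversary on each finite decision set, in expectation and with high probability. Up to a constant, the expected regret is the correlation between the best decision in hindsight and the errors of unbiased estimates under the best designs. One sign per observation is enough to attain it.

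The result has limits. The optimal algorithm comes from fixed point and minimax arguments, and we do not claim that it is efficient. The exponent 24 has not been optimized. The lower bound needs a cost term common to all decisions, so for linear costs without such a term only the upper bound applies.

Two questions remain. For which decision sets can $\mathcal E_T$ be approximated and attained in polynomial time? And what is the corresponding formula for an oblivious adversary, which cannot choose its hidden variables after the fact?

## References

1. Kujala, J., Elomaa, T.: On following the perturbed leader in the bandit setting. In: Algorithmic Learning Theory (2005)
2. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences **71** (2005)
3. Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. In: Neural Information Processing Systems (2007)
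4. Bubeck, S., Cesa-Bianchi, N., Kakade, S.M.: Towards minimax policies for online linear optimization with bandit feedback. In: Conference on Learning Theory (2012)
5. Wei, C.-Y.: Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818 (2026)
6. Zimmert, J., Lattimore, T.: Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In: Conference on Learning Theory (2022)
7. Maiti, A., Fan, Z., Jamieson, K., Ratliff, L.J., Farina, G.: Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. arXiv:2504.00461 (2025)
8. Bacchiocchi, F., Cesari, T., Colomboni, R.: An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231 (2026)
9. Bubeck, S., Cesa-Bianchi, N.: Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Foundations and Trends in Machine Learning **5** (2012)
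10. Shamir, O.: On the complexity of bandit linear optimization. In: Conference on Learning Theory (2015)
11. Rakhlin, A., Sridharan, K., Tewari, A.: Online learning via sequential complexities. Journal of Machine Learning Research **16** (2015)
12. Lattimore, T., György, A.: Mirror descent and the information ratio. In: Conference on Learning Theory (2021)
13. Foster, D.J., Rakhlin, A., Sekhari, A., Sridharan, K.: On the complexity of adversarial decision making. In: Neural Information Processing Systems (2022)
14. Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. Journal of Machine Learning Research **17** (2016)
15. Bubeck, S., Dekel, O., Koren, T., Peres, Y.: Bandit convex optimization: $\sqrt T$ regret in one dimension. In: Conference on Learning Theory (2015)
16. Abernethy, J., Hazan, E., Rakhlin, A.: Competing in the dark: An efficient algorithm for bandit linear optimization. In: Conference on Learning Theory (2008)
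17. Gerchinovitz, S., Lattimore, T.: Refined lower bounds for adversarial bandits. In: Neural Information Processing Systems (2016)
18. Shayevitz, O., Feder, M.: Optimal feedback communication via posterior matching. IEEE Transactions on Information Theory **57** (2011)
19. Marton, K.: A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory **32** (1986)
20. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Canadian Journal of Mathematics **12** (1960)
21. Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K.: An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In: Neural Information Processing Systems (2020)
22. Nesterov, Y.: Lectures on Convex Optimization. Second edition. Springer (2018)
23. Lee, Y.T., Yue, M.-C.: Universal barrier is $n$-self-concordant. Mathematics of Operations Research **46** (2021)
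24. Talagrand, M.: Transportation cost for Gaussian and other product measures. Geometric and Functional Analysis **6** (1996)

## A Proof of Lemma 4

*Proof.* We use Lindeberg's replacement method. Let $V_t$ be the conditional covariance of $\xi_t$, and let $z_0,\dots,z_\tau$ be fresh standard normal vectors. Put
$$\xi'_t=\xi_t+(I/\tau-V_t)^{1/2}z_t,\qquad Y=z_0+\sum_t\xi'_t,\qquad\psi=Y-\sum_t\xi_t.$$
The $\xi'_t$ are martingale differences with conditional covariance exactly $I/\tau$, and $\sum_t\mathbb E|\xi'_t|^3\le C\rho n$.

For any Borel set $A$, the third derivatives of $x\mapsto\mathbb P(x+z_0\in A)$ along unit vectors are bounded by a universal constant. Replace $\xi'_\tau,\dots,\xi'_1$, in this order, by independent normal vectors with covariance $I/\tau$. The first two conditional moments agree at each replacement. By Taylor's theorem, the law of $Y$ is within total variation distance $C\rho n$ of the normal law with covariance $2I$.

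Couple $Y$ with a standard normal $g$ so that the event $D=\{Y\ne\sqrt2g\}$ has probability at most $C\rho n$, and put $\Delta=Y-\sqrt2g$. Both $Y$ and $\sqrt2g$ have mean squared length $2n$, and they agree outside $D$. Hence $\mathbb E(|Y|^21_D)=2\,\mathbb E(|g|^21_D)$, and
$$\mathbb E|\Delta|^2\le8\,\mathbb E(|g|^21_D)\le8\sqrt{\mathbb E|g|^4\,\mathbb P(D)}\le Cn\sqrt{\rho n}.\qquad∎$$

## B Proof of Theorem 4

*Proof.* Put
$$\phi(\mu,B)=\lim_{\tau\to\infty}\frac{\phi_\tau(\mu,B)}{\sqrt\tau}=\lim_{\epsilon\to0}\ \inf_{\|\bar p-\mu\|\le\epsilon}\|Q_p^{-1/2}B\|_*.$$
Then $\kappa$ is the supremum of $N^{-1/2}\,\mathbb E\sum_k\phi(\mu_k,B_k)$ over scenarios of all lengths. Writing each $g_k$ as a normalized sum of $r$ normal vectors multiplies the length by $r$ and preserves this value. So nearly optimal scenarios for $S_1,\dots,S_J$ may be taken to have a common length.

*Series composition.* A scenario for the product projects to a scenario for each factor. Product designs have block diagonal covariance, so the triangle inequality gives $\kappa\le\sum_j\kappa_j$.

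Conversely, run scenarios for the factors independently and concatenate their signals and Gaussian vectors. Each $B_k$ is then block diagonal. The function $\|Q^{-1/2}B_k\|_*$ is convex in $Q$ and invariant under changing the sign of one factor's coordinates. So deleting the off-diagonal blocks of $Q$ does not increase it. This gives $\kappa\ge\sum_j\kappa_j$.

*Parallel composition.* Write $\tilde x=(1,x)$ and $\tilde Q_p=\mathbb E_p(\tilde x\tilde x^\top)$. For centered $g$, the Schur complement formula gives
$$\|Q_p^{-1/2}\mathbb E(ug^\top)\|_*=\|\tilde Q_p^{-1/2}\mathbb E(\tilde ug^\top)\|_*.$$
The right-hand side does not depend on the basis. In a basis adapted to the composition, $\tilde Q_p$ is block diagonal with blocks $p(S_j)\tilde Q_{p_j}$, where $p_j$ is $p$ conditioned on $S_j$.

For the lower bound, again run scenarios for the components independently. Let $u$ be the decision of scenario $j$ with probability $\pi_j$, the index being drawn independently at the end. As $\bar p\to\mu_k$, the weights $p(S_j)$ tend to $\pi_j$, and for $\pi_j>0$ the conditional means tend to those of the scenarios. Hence $\kappa\ge\sum_j\sqrt{\pi_j}\,\kappa_j$. Optimizing over $\pi$ gives the claim.

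For the upper bound, take any scenario. Put $\pi_j=\mathbb P(u\in S_j)$ and $\pi_{kj}=\mathbb P(u\in S_j\mid s_{\le k})$. Components of probability zero receive vanishing design weight and may be ignored. Let $\mathbb P_j$ be the law conditioned on $u\in S_j$. Its relative entropy from $\mathbb P$ is $\ln(1/\pi_j)$.

Talagrand's inequality [24] states that a law with relative entropy $D$ from the standard normal can be coupled to it with mean squared distance at most $2D$. Apply it to the law of $g_k$ given its past under $\mathbb P_j$. By the chain rule we obtain a scenario $(s_k,g'_k)_k,u$ for $S_j$ with
$$\sum_k\mathbb E_j|g_k-g'_k|^2\le2\ln(1/\pi_j).$$
Let $\phi_{kj}$ be the value of $\phi$ at its $k$th step, and let $n_j$ be the dimension of $S_j$.

Use a design that gives $S_j$ weight $\pi_{kj}$. Within $S_j$, let it be the average of a nearly optimal design for $\phi_{kj}$ and the conditional law of $u$. As in Lemma 1,
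$$\phi(\mu_k,B_k)\le\sqrt2\sum_j\sqrt{\pi_{kj}}\Big(\phi_{kj}+\sqrt{(n_j+1)\,\mathbb E_j(|g_k-g'_k|^2\mid s_{\le k})}\Big).\tag{19}$$
Put $w_k=\sqrt{\pi_j/\pi_{kj}}$. For a function $Y$ of $s_{\le k}$ we have $\mathbb E(\sqrt{\pi_{kj}}\,Y)=\sqrt{\pi_j}\,\mathbb E_j(w_kY)$. Under $\mathbb P_j$ the sequence $w_k^2$ is a supermartingale with mean at most one.

For $l\ge0$, let $k_l$ be the first index with $w_k>2^l$. It exists with $\mathbb P_j$-probability at most $4^{-l}$, and $w_k\le1+\sum_l2^l1_{k\ge k_l}$. Given the signals up to $k_l$, the remaining steps form a scenario of length at most $N$. Hence
$$\mathbb E_j\sum_kw_k\phi_{kj}\le\Big(1+\sum_{l\ge0}2^{-l}\Big)\kappa_j\sqrt N=3\kappa_j\sqrt N.$$
Sum (19) over $k$ and apply the Cauchy–Schwarz inequality to its second terms. This gives
$$\frac1{\sqrt N}\,\mathbb E\sum_k\phi(\mu_k,B_k)\le3\sqrt2\sum_j\sqrt{\pi_j}\,\kappa_j+2\sum_j\sqrt{(n_j+1)\,\pi_j\ln(1/\pi_j)}.$$
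Since $\sum_j(n_j+1)=n+1$ and $\sum_j\pi_j\ln(1/\pi_j)\le\ln J$, one more application of the Cauchy–Schwarz inequality proves the upper bound. The last assertion follows from $J\le n+1$ and Lemma 2. ∎
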